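# Online Matching with Stochastic Rewards: The Two-Advertiser Instance Is the Hardest at Degree Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial reinforcement learning has found small hard instances of online matching with stochastic rewards (OMSR). A search cannot tell whether a larger or less structured instance is harder. We settle this for the smallest learned pattern, which has two advertisers. Consider all instances in which each request has at most two neighbors and the same success probability on both of its edges. We give an explicit algorithm that is

$$\Gamma=1-\frac{3}{4e}-\frac{3}{4e^2}\approx 0.62259$$

-competitive against the budgeted allocation benchmark. The guarantee holds for any number of advertisers, and the probabilities need not be small. The two-advertiser instance shows that $\Gamma$ is optimal. The best previous guarantee for this class was 0.576, for equal and vanishing probabilities. Balance does not attain $\Gamma$: its ratio is below 0.613 even with two advertisers.

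## 1. Introduction

In online bipartite matching (Karp et al., 1990), requests arrive one at a time and must be assigned at once to advertisers. An advertiser often pays only when its ad is clicked. Mehta & Panigrahi (2012) model this by *online matching with stochastic rewards* (OMSR), in which an assignment succeeds only with some probability. They show that no algorithm achieves the classic ratio $1-1/e$ against a budgeted allocation benchmark.

Zhang et al. (2024) train an adversary by reinforcement learning to find harder instances. The learned graphs have two properties. Requests come in groups with identical neighbors (*consistency*), and each neighborhood is contained in or disjoint from every earlier one (*exclusivity*). The authors show that the Balance algorithm is optimal on their family of such graphs. Its ratio there is 0.623 with two advertisers, 0.610 with three, and about 0.597 with seven. Their experiments also suggest that Balance may be optimal as the probabilities vanish.

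These instances are very small, which is unusual. With deterministic rewards and two neighbors per request, a two-advertiser instance forces the ratio down to $3/4$, but larger instances push it to about 0.718 (Bhangale et al., 2025). The same could happen with stochastic rewards. An adversary could combine many copies of the learned pattern, cut the groups into pieces, and let the pairs overlap.

**Our Research Questions**

- Can a small learned instance be the hardest among all instances of its degree, whatever their size or structure?
- If so, does Balance attain the optimal ratio?

We answer both questions at degree two.

- The two-advertiser instance is the hardest. We give a $\Gamma$-competitive algorithm for all degree-two instances (Theorem 4.1), matching the bound from that instance (Lemma 3.1). In particular, the entry 0.623 in Table 2 of Zhang et al. (2024) is the exact value of the two-advertiser game.
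- Balance is strictly suboptimal on this class, even with two advertisers and vanishing probabilities. So is the uniformly random choice (Lemma 3.2).

### 1.1. Related Works

**Theoretical results for OMSR.** For equal and vanishing probabilities, Mehta & Panigrahi (2012) prove that Balance is 0.567-competitive, and Huang & Zhang (2020) improve this to 0.576. For equal probabilities of any size, Ranking is 0.572-competitive (Huang et al., 2023). We know of no better published guarantee at degree two. For unrestricted degrees, the upper bound has gone from 0.621 (Mehta & Panigrahi, 2012) to 0.597 (Zhang et al., 2024) and 0.594 (Zhang et al., 2025). Goyal & Udwani (2023) and Udwani (2026) compare with a smaller benchmark, the best offline policy, so their ratios do not apply here.

**Requests with two neighbors.** Choosing online between two candidates is the subject of online correlated selection (Fahrbach et al., 2020). Our Lemma 4.3 uses the weighted sampling and induction over subsets of Gao et al. (2021). Huang et al. (2022) developed that method for Poisson arrivals. For deterministic rewards, Buchbinder et al. (2023) study lossless rounding of two-choice algorithms, and Bhangale et al. (2025) determine the optimal degree-two ratio.

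**Gain sharing.** Our analysis moves gain between advertisers and checks each one against its whole share of the benchmark. This follows the configuration viewpoint of Huang & Zhang (2020). What makes the analysis tight is a selection rule that changes at a fixed threshold, together with a correlation inequality (Lemma 4.4).

### 1.2. Roadmap

Section 2 defines the problem. Section 3 presents the hard instances. Section 4 gives the algorithm and derives its guarantee from five lemmas, which are proved in Appendix A.

## 2. Preliminaries

**Formal definition.** A set $U$ of advertisers is known in advance. Requests $j=1,2,\dots$ arrive in an order fixed by an oblivious adversary. Request $j$ reveals its neighbors $N_j\subseteq U$ and a probability $p_j\in(0,1]$. The algorithm may assign it to an available neighbor. The assignment succeeds independently with probability $p_j$, and the outcome is observed. A success earns one unit and makes the advertiser unavailable.

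An instance has *degree two* if $|N_j|\le2$ for all $j$. We call a request *private* if it has one neighbor and *shared* if it has two. The usual equal-probability model is the case $p_j=p$.

**Benchmark and evaluation.** Let OPT be the value of the budgeted allocation LP:

$$\max\sum_j\sum_{u\in N_j}p_jx_{uj}\quad\text{s.t.}\quad\sum_{j:\,u\in N_j}p_jx_{uj}\le1,\qquad\sum_{u\in N_j}x_{uj}\le1,\qquad x\ge0.$$

This is at least the integral budgeted allocation optimum, and the two agree on every instance in Section 3. Our results therefore hold for both. An algorithm is $\gamma$-competitive if its expected reward satisfies $\mathrm{ALG}\ge\gamma\,\mathrm{OPT}$ on every instance.

**Existing algorithms and bounds.** Balance chooses the available neighbor with the fewest failed attempts. Table 1 lists the bounds.

*Table 1. Bounds for degree-two OMSR.*

| | Lower bound (algorithms) | Upper bound (hardness) |
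|---|---|---|
| Equal, vanishing $p$ | 0.576 → $\Gamma$ (this paper) | $\Gamma$ |
| Equal $p$, worst case over $p$ | 0.572 → $\Gamma$ (this paper) | $\Gamma$ |

**Constants.** We write

$$\varepsilon=\frac{3}{4e}-\frac14\approx0.02591,\qquad P=\frac12-\varepsilon\approx0.47409.$$

Then $e(1-\Gamma)=1+\varepsilon$.

## 3. Worst Cases: the Upper Bound and Two Suboptimal Rules

In this section $p=1/k$, and limits are taken as $k\to\infty$. The first lemma is known (Mehta & Panigrahi, 2012; Zhang et al., 2024). We include its short proof.

**Lemma 3.1.** *No algorithm is better than $\Gamma$-competitive, even with two advertisers and equal, vanishing probabilities.*

*Proof.* Send $k$ requests adjacent to both advertisers. Then send $k$ private requests to a uniformly random one. Here $\mathrm{OPT}=2$.

Let $\mu$ be the expected number of successes in the first phase. Then $\mu\le\mathbb E\min\{2,\mathrm{Bin}(k,p)\}\to2-3/e$. The random advertiser is still available with probability $1-\mu/2$, so

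$$\mathrm{ALG}\le\mu+(1-\mu/2)\bigl(1-(1-p)^k\bigr).$$

The right side increases with $\mu$, so it is at most $2\Gamma+o(1)$. □

Balance and the uniformly random choice both attain $\Gamma$ on this instance. Both do worse once exclusivity is dropped.

**Lemma 3.2.** *At degree two, with equal and vanishing probabilities, the ratio of Balance is below 0.6126. The ratio of choosing a uniformly random available neighbor is below 0.6223.*

*Proof.* For Balance, let $k$ be even. Send $k/2$ requests to $\{u_1\}$, then $k/2$ to $\{u_1,u_2\}$, then $k$ to $\{u_2\}$. Again $\mathrm{OPT}=2$. In the middle phase Balance chooses $u_2$ whenever it is available. So $u_2$ ends unsuccessful with limiting probability $e^{-3/2}$.

Advertiser $u_1$ ends unsuccessful exactly when the first phase has no success and the second has at most one. This has limiting probability $3/(2e)$. The ratio tends to

$$1-\frac3{4e}-\frac1{2e^{3/2}}<0.6126.$$

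For the random choice, send $k$ requests to $\{u_1,u_3\}$, then $k$ to $\{u_2,u_3\}$, then $k$ to $\{u_3\}$. Here $\mathrm{OPT}=3$. With $q=3/(2e)$, the three advertisers end unsuccessful with limiting probabilities $q$, $(1+q/2)/e$ and $q^2/e$. These sum to more than 1.1332. □

## 4. A Robust Algorithm: a Provable Optimal Bound

### 4.1. The Algorithm

The *age* $t_u$ of advertiser $u$ is the total probability of the shared requests so far that are adjacent to $u$. Ages do not depend on assignments or outcomes. An advertiser is *young* if $t_u<1$ and *old* otherwise.

For a pair $\{u,w\}$ with $t_u\le t_w$, define the *priorities* $\pi_u$ and $\pi_w=1-\pi_u$ by

$$\pi_u=\begin{cases}\frac12e^{(t_u-t_w)/2}&\text{if both are young},\\[2pt]1-\frac38e^{-t_u/2}&\text{if only }u\text{ is young},\\[2pt]\frac12&\text{if both are old}.\end{cases}\tag{1}$$

**Age-Biased Coin Algorithm:**

> On a private request, assign it to its neighbor if that neighbor is available.
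>
> On a shared request $\{u,w\}$ with probability $p$, raise both ages at unit speed for time $p$. Let $\ell_u$ and $\ell_w$ be the integrals of $\pi_u$ and $\pi_w$ over this time. If exactly one neighbor is available, choose it. If both are, choose $u$ with probability $\frac12+e^{-p}(\ell_u-\ell_w)/(2p)$, and choose $w$ otherwise.

Between two young advertisers the rule favors the older one. This keeps both on the schedule of the instance in Lemma 3.1. The preference reverses at age one, where that instance ends its shared phase.

**Theorem 4.1.** *The Age-Biased Coin algorithm satisfies $\mathrm{ALG}\ge\Gamma\,\mathrm{OPT}$ on every degree-two instance. Hence $\Gamma$ is the optimal competitive ratio for this class.*

**Proof sketch.** We first compare the algorithm with a continuous process. We then bound, in two ways, the probability that both neighbors of a request are available. Finally, we let advertisers pay each other for the requests they share, so that each ends with a $\Gamma$ fraction of its load in OPT.

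### 4.2. A Continuous Process

Delete the private requests. Replace each shared request $j$ by a time interval of length $p_j$, during which its neighbors age at unit speed. Place a Poisson process of rate one on the time axis. Each point independently draws a *first choice* from the current pair according to (1). It takes its first choice if available, and otherwise takes the other neighbor if available. A taken advertiser becomes unavailable.

At a given time, let $Q_T$ be the probability that all of $T\subseteq U$ is available, and let $q_u=Q_{\{u\}}$. Primes denote time derivatives. While the current pair is $\{u,w\}$,

$$Q_T'=\begin{cases}-Q_T&u,w\in T,\\-Q_T+\pi_wQ_{T\cup\{w\}}&u\in T,\ w\notin T,\\0&u,w\notin T.\end{cases}\tag{2}$$

We write $B=Q_{\{u,w\}}$ for the current pair. Thus $q_u'=-q_u+\pi_wB\le0$.

**Lemma 4.2.** *Let $s_u$ be the total probability of the private requests of $u$. Under the algorithm, $u$ succeeds with probability at least $1-q_ue^{-s_u}$, where $q_u$ is evaluated at the end of the process.*

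### 4.3. Bounding the Correlation

**Lemma 4.3.** *At any time, every set $T$ of young advertisers satisfies $Q_T\le\prod_{u\in T}e^{-t_u/2}$.*

The next bound holds at all ages. Let $L_u$ be the integral of $\pi_u$ over the times so far at which $u$ was in the current pair.

**Lemma 4.4.** *At any time, distinct advertisers $u$ and $w$ satisfy $q_w\ge(1+L_u)\,Q_{\{u,w\}}$.*

Both lemmas are equalities during the shared phase of the instance in Lemma 3.1.

For a young advertiser $u$, put $Y_u=e^{t_u}q_u$. While $u$ is paired with $w$, we have $Y_u'=e^{t_u}\pi_wB$. Let $o_u$ be the time that $u$ has spent with old partners.

**Lemma 4.5.**

(a) *If $t_u\le1$, then $L_u\ge e^{-1/2}(e^{t_u/2}-1)+0.27\,o_u$.*

(b) *While $u$ is young, $0\le Y_u'\le\frac12$.*

(c) *While a young $u$ is paired with an old $w$,*

$$\pi_uB\le\tfrac58q_w,\qquad Y_u'\le0.446\,q_w,\qquad-q_w'\ge2P\,Y_u'.$$

### 4.4. A Provable Lower Bound

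Fix an optimal LP solution $x$. In the interval of each shared request $j$, give each neighbor $u$ a subinterval of length $p_jx_{uj}$, with the two subintervals disjoint. We say that $u$ *owns* this time. Let $z_u\le1$ be the time owned by $u$ so far.

Whenever $u$ owns the current time, its partner $w$ pays it at rate

$$\begin{cases}P+\bigl(\frac12-Y_w'\bigr)/e&\text{if }w\text{ is young},\\[2pt]-q_w'&\text{if }w\text{ is old}.\end{cases}\tag{3}$$

Both rates are nonnegative. The payments are used only in the analysis. Let $C_u$ be the receipts of $u$ minus its payments, so that $\sum_uC_u=0$.

**Lemma 4.6.** *At the end of the process, for every $u$ and every $s\in[0,1-z_u]$,*

$$1-q_ue^{-s}+C_u/e\ \ge\ \Gamma\,(z_u+s).$$

*Proof of Theorem 4.1.* Apply Lemma 4.6 with $s$ equal to the LP load that $u$ receives from private requests. Then $s\le s_u$, and $z_u+s$ is the total LP load of $u$. Sum over $u$ and use Lemma 4.2. The payments cancel, leaving $\mathrm{ALG}\ge\Gamma\,\mathrm{OPT}$. Optimality follows from Lemma 3.1. □

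## 5. Conclusions and Limitations

At degree two, the adversary gains nothing by leaving the smallest learned pattern. The algorithm, however, must be designed for instances outside it. Balance and the random choice are both optimal on the pattern and both suboptimal on the class. Testing an algorithm on the hardest instance therefore does not certify it.

Our theorem assumes unweighted advertisers and the same probability on both edges of a request. We do not know whether $\Gamma$ remains achievable without these assumptions. We also leave open whether the learned three-advertiser instance, with ratio 0.610, is the hardest at degree three.

## A. Omitted Proofs

### A.1. Proof of Lemma 4.2

Let $A_T$ be the probability that all of $T$ is available under the algorithm. Let $s(T)$ be the total probability of the private requests to $T$ so far. We show by induction over requests that $A_T\le e^{-s(T)}Q_T$ for every $T$.

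A private request to a member of $T$ multiplies $A_T$ by $1-p\le e^{-p}$. So does a shared request contained in $T$, which multiplies $Q_T$ by $e^{-p}$. A request disjoint from $T$ changes neither side.

Now take a shared request with $u\in T$ and $w\notin T$. Solving (2), the new value of $Q_T$ is

$$e^{-p}\bigl(Q_T+\ell_wQ_{T\cup\{w\}}\bigr).$$

Under the algorithm, suppose that $T$ is available. If $w$ is unavailable, then $u$ remains available with probability $1-p\le e^{-p}$. If $w$ is available, then since $\ell_u+\ell_w=p$, that probability is

$$1-\frac p2-\frac p2e^{-p}+e^{-p}\ell_w\le e^{-p}(1+\ell_w).$$

Here we used $1-p/2\le e^{-p}(1+p/2)$. So the new value of $A_T$ is at most $e^{-p}(A_T+\ell_wA_{T\cup\{w\}})$. The induction goes through because $s(T\cup\{w\})\ge s(T)$. □

### A.2. Proof of Lemma 4.3

When both members of the pair are young, (1) gives

$$\pi_w\le\tfrac12e^{(t_w-t_u)/2}\tag{4}$$

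whichever is older. For the younger one this is an equality. For the older one it follows from $e^a+e^{-a}\ge2$.

Put $R_T=Q_T\prod_{v\in T}e^{t_v/2}$, which is initially one. Split time into finitely many intervals on which the current pair $\{u,w\}$ and the set of young advertisers are constant. Assume that $R_T\le1$ for all young sets at the start of an interval.

If $T$ contains both or neither of $u,w$, then $R_T$ is constant by (2). If it contains only $u$, there are two cases.

- If $w$ is young, (4) gives $R_T'\le(R_{T\cup\{w\}}-R_T)/2\le(1-R_T)/2$.
- If $w$ is old, then $\pi_w\le3/8$ and $Q_{T\cup\{w\}}\le Q_T$, so $R_T'\le0$.

In each case $R_T$ stays at most one. □

### A.3. Proof of Lemma 4.4

Call a point *special* if its first choice is $u$. The number of special points so far is Poisson with mean $L_u$, independently of the other points. Let $\mathcal E$ be the event that $u$ and $w$ are both available when only the other points are processed.

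Any special point leaves $u$ unavailable. Hence $Q_{\{u,w\}}=e^{-L_u}\Pr[\mathcal E]$.

On $\mathcal E$, none of the other points takes $u$. If we add one special point, it takes $u$, and every other point makes the same choice as before. So $w$ stays available. Counting the cases of zero and one special points gives $q_w\ge e^{-L_u}(1+L_u)\Pr[\mathcal E]$. □

### A.4. Proof of Lemma 4.5

Write $h=e^{t_u/2}\in[1,\sqrt e]$.

**Part (a).** With a young partner, $\pi_u\ge h/(2\sqrt e)$. With an old partner, $\pi_u$ exceeds this bound by

$$1-\frac3{8h}-\frac h{2\sqrt e}.$$

This is concave in $h$ and exceeds 0.27 at both endpoints. Integrating over $t_u$ proves (a).

**Part (c).** By (a), $L_u\ge0.6(h-1)$. Lemma 4.4 then gives $q_w\ge(0.4+0.6h)B$. The first claim follows from $h+1/h\ge2$, which gives

$$\pi_u=1-\frac3{8h}\le\frac58(0.4+0.6h).$$

For the second claim,

$$Y_u'=\frac38hB\le\frac{3h}{8(0.4+0.6h)}\,q_w\le0.446\,q_w,$$

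since the fraction increases with $h$. For the third,

$$-q_w'=q_w-\pi_uB\ge\Bigl(0.6(h-1)+\frac3{8h}\Bigr)B\ge0.95\cdot\frac38hB\ge2P\,Y_u'.$$

The middle inequality reduces to $0.65h^2-1.6h+1\ge0$, and this quadratic has negative discriminant.

**Part (b).** With an old partner, use (c). With a young partner, combine (4) with Lemma 4.3. □

### A.5. Proof of Lemma 4.6

Fix $u$ and drop it from the subscripts. Define

$$M=qe^z,\qquad D=M-1-C.$$

Steps 1 to 3 show that $D\le\varepsilon$ at the end of the process. Step 4 deduces the lemma.

**Step 1: the young phase.** Consider a moment at which $u$ has age $t\le1$. Define three quantities:

- $f=t-z$ is the time $u$ has spent in the current pair without owning it.
- $m\ge0$ is the integral of $\frac12-Y'$ over that time.
- $g$ is half the time $u$ has owned with young partners, plus the integral of $Y'$ over the time it has owned with old partners.

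Lemma 4.5(b) gives

$$\max\{0,z-o\}\le2g\le z\le1-f.\tag{5}$$

By (3), a young partner pays $u$ at rate at least $P$. By Lemma 4.5(c), an old partner pays at rate at least $2PY'$. Therefore

$$Y\le1+g+\frac f2-m,\qquad C\ge2Pg-Pf-\frac me.\tag{6}$$

Since $M=e^{-f}Y$ and $e^{-f}\ge1/e$, we obtain $D\le\varepsilon-\sigma(f,g)$, where

$$\sigma(f,g)=1+\varepsilon+2Pg-Pf-e^{-f}\Bigl(1+g+\frac f2\Bigr).$$

The slack $\sigma$ is affine in $g\in[0,(1-f)/2]$. We bound it at the two endpoints.

*At $g=0$*, it equals $\sigma_0(f)=1+\varepsilon-Pf-(1+f/2)e^{-f}$. This function has values $\varepsilon$ and $0$ at $f=0$ and $f=1$. Its second derivative is $-fe^{-f}/2\le-f/(2e)$. Hence

$$\sigma_0(f)\ge(1-f)\Bigl(\varepsilon+\frac{f+f^2}{12e}\Bigr)\ge0.08\,f(1-f).\tag{7}$$

For the first inequality, the difference of the two sides is concave and vanishes at $0$ and $1$. The second uses $1/(12e)>0.03$ and the AM-GM bound $\varepsilon+f^2/(12e)\ge0.056f$.

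*At $g=(1-f)/2$*, it equals $\sigma_1(f)=\frac32\bigl(1-e^{-f}-(1-1/e)f\bigr)$. This function vanishes at $0$ and $1$, and its second derivative is at most $-3/(2e)$. Also, $1-e^{-f}\ge f-f^2/2+f^3/8$ on $[0,1]$. These facts give

$$\sigma_1(f)\ge0.27\,f(1-f),\qquad\sigma_1(f)\ge f\,(0.551-0.75f+0.1875f^2).\tag{8}$$

In particular $\sigma\ge0$. So $D\le\varepsilon$ if $u$ never becomes old.

**Step 2: the old phase.** Suppose that $u$ becomes old. From now on $f$ and $g$ denote their values at age one. Put $\bar Y=1+g+f/2\le3/2$. At that moment $z=1-f$, and (5) gives $o\ge3-2\bar Y$. By (6) and Lemma 4.5(a),

$$q\le\bar Y/e,\qquad M\le e^{-f}\bar Y,\qquad1+2L\ge1.7869+0.54\,(3-2\bar Y).\tag{9}$$

The bounds on $q$ and $L$ persist, since $q$ is nonincreasing and $L$ is nondecreasing.

Let $\alpha$ and $\beta$ be the total times that $u$ owns after age one with old and young partners, respectively. Since $z\le1$, we have $\alpha+\beta\le f$.

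At times that $u$ does not own, $M'=e^zq'\le q'\le0$, and $u$ pays at rate at most $-q'$. So neither $M$ nor $D$ increases. At times that $u$ owns, with partner $w$, we have $M'=e^z\pi_wB$.

*Old partners.* Lemma 4.5(a) gives $L_w\ge1-e^{-1/2}$. Lemma 4.4 then gives $B/2\le0.36\,q$, and so $M'\le0.36M$. Applying Lemma 4.4 with the roles exchanged,

$$D'=e^z\frac B2-\Bigl(q_w-\frac B2\Bigr)\le\frac B2\,(e^z-1-2L).\tag{10}$$

Let $r\le f$ be the time owned since age one, so that $z=1-f+r$. The priority of $u$ is $1/2$ with old partners and at least $0.227$ with young ones. Hence $2L$ has grown by at least $r-0.546\beta$ since age one. Because $e^{1-f+r}-r$ increases with $r$, (9) gives

$$e^z-1-2L\le K+0.546\beta,\qquad\text{where }K=\max\{0,\ 0.94-f-0.54(3-2\bar Y)\}.$$

By (9), the left side is positive only when $z>0.58$. This covers at most $0.42$ units of owned time. By (10), the total increase of $D$ with old partners is at most

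$$\frac{0.36\,\bar Y}e\,\bigl(K\alpha+0.42\cdot0.546\,\beta\bigr)\le0.133\,\bar YK\alpha+0.0304\,\bar Y\beta.\tag{11}$$

*Young partners.* Lemma 4.5(c) gives $M'\le\frac58M$. After owning $b$ units of such time, $u$ therefore has $M\le e^{-f}\bar Ye^{0.36\alpha+5b/8}$. So the total increase of $M$ with young partners is at most

$$e^{-f}\bar Ye^{0.36\alpha}\bigl(e^{5\beta/8}-1\bigr)\le\tfrac58\beta\,\bar Ye^{-0.64f}.\tag{12}$$

Here we used $\alpha+\beta\le f$ and $e^a-1\le ae^{a/2+a^2/24}$. For $a=5\beta/8$, the last exponent is at most $0.36\beta$.

During this time, (3), (9) and Lemma 4.5(c) show that $u$ is paid at rate at least

$$P+\frac1{2e}-\frac{0.446\,q}e\ge0.658-0.0604\,\bar Y.\tag{13}$$

Combining (11), (12) and (13), at the end of the process

$$D\le\varepsilon-\sigma(f,g)+\alpha\rho_1+\beta\rho_2,$$

where

$$\rho_1=0.133\,\bar YK,\qquad\rho_2=\bar Y\bigl(\tfrac58e^{-0.64f}+0.091\bigr)-0.658.$$

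**Step 3: the slack covers the increase.** Since $\rho_1\ge0$ and $\alpha+\beta\le f$, it suffices to show that $f\rho_i\le\sigma(f,g)$ for $i=1,2$.

Fix $f$. Both $\sigma$ and $\rho_2$ are affine in $g$. The function $\rho_1$ is convex in $g$, being a product of nonnegative, nondecreasing convex functions. So it is enough to check the two endpoints.

1. *Case $g=0$.* Here $\bar Y=1+f/2$ and $K\le0.4(1-f)$, so $\rho_1\le0.08(1-f)$. As a function of $f$, $\rho_2$ is concave on $[0,1]$, because $0.64(1+f/2)<1$. At $f=1$ its value is below $-0.027$ and its slope is above $-0.107$. Therefore
$$\rho_2\le-0.027+0.107(1-f)\le0.08(1-f).$$
Both required bounds follow from (7).

2. *Case $g=(1-f)/2$.* Here $\bar Y=3/2$, so $\rho_1\le0.2(1-f)$ and the first bound in (8) applies. By convexity, $e^{-0.64f}\le1-0.47f$, and so $\rho_2\le0.416-0.44f$. The second bound in (8) gives
$$\sigma_1(f)-f\rho_2\ge f\,(0.135-0.31f+0.1875f^2)\ge0,$$
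since the quadratic has negative discriminant.

This proves $D\le\varepsilon$ in every case.

**Step 4: private requests.** At the end of the process, define

$$H(s)=e(1-qe^{-s})+C-e\Gamma(z+s).$$

We must show that $H\ge0$ on $[0,1-z]$. The function is concave, and $H(1-z)=\varepsilon-D\ge0$.

If $u$ is old, then $q\le3/(2e)<\Gamma$. So $H$ is decreasing, and we are done.

If $u$ is young, it remains to check $H(0)$. By (6),

$$H(0)\ge e-e^{1-t}\Bigl(1+g+\frac f2-m\Bigr)+2Pg-Pf-\frac me-e\Gamma z.$$

The right side increases with $m$ and decreases with $g$. We may therefore put $m=0$ and $g=z/2$. Using $P-e\Gamma=\frac32-e$, we get

$$H(0)\ge e\bigl(1-(1+t/2)e^{-t}\bigr)-\bigl(e-\tfrac32\bigr)z-Pf.$$

The first term is concave in $t$, so it is at least $(e-\frac32)t$ on $[0,1]$. Since $t=z+f$, it follows that $H(0)\ge(e-\frac32-P)f\ge0$. □
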